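# Optimal Error Exponents for Density Level Detection with Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The support vector machine (SVM) for density level detection of Steinwart, Hush and Scovel (2005) is universally consistent: the probability that its error exceeds ε tends to zero. We determine how fast this probability can decay. For every universal kernel, a simple data-dependent choice of the regularization parameter makes it equal to exp(−nE(ε) + o(n)), where E(ε) is the value of a relative entropy minimization problem. No universally consistent algorithm has a larger exponent, even for a single distribution. We need no smoothness or noise condition, only an atomless reference measure and, if only O(n) artificial samples are used, a positive density. The data dependence is necessary: for the Gaussian RBF kernel we give a problem on which every regularization sequence allowed by the original theorem is exponentially worse. Finally, we compute how much of the exponent is lost by sampling the reference measure.

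**Keywords:** anomaly detection, density levels, SVMs, large deviations, Bahadur efficiency

## 1. Introduction

A common model of anomaly detection calls an observation anomalous if the density $h$ of the data-generating distribution $Q$, taken with respect to a reference distribution $\mu$, is at most a threshold $\rho$. Learning the set $\{h>\rho\}$ from $n$ samples is the density level detection (DLD) problem (see e.g. Polonik, 1995; Rigollet and Vert, 2009). Steinwart et al. (2005) identified it with the problem of classifying real samples against artificial samples drawn from $\mu$. Their Theorem 12 states that the resulting SVM is universally consistent if the kernel is universal, $\lambda_n\to0$ and $n\lambda_n^2\to\infty$, with variants for the offset and for Gaussian kernels. It does not say how unlikely a bad detector is.

Much more is known today. Rademacher bounds (Bartlett and Mendelson, 2002) show that $n\lambda_n\to\infty$ suffices. Oracle inequalities give learning rates, and they bound the probability of an error larger than $\varepsilon$ by $e^{-c(\varepsilon)n}$ (see Scovel et al., 2005; Blanchard et al., 2008; Steinwart and Christmann, 2008). Kerkyacharian et al. (2014) found the minimax order of such exponents in classification, up to constant factors, and Hendel and Feder (2024) studied distribution-dependent exponents of empirical risk minimization over a fixed VC class. Exact exponents are known for the $L_1$-error of kernel and histogram density estimates (Louani, 2000; Beirlant et al., 2001), as is efficiency in Bahadur's sense for kernel estimates (see Lei, 2006). These last results are the closest in spirit to ours, but they concern estimates that are linear in the empirical measure. To our knowledge the exact exponent has not been found for a universally consistent SVM.

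In this work we replace the conclusion of the consistency theorem by an exact exponent, and we show that it cannot be improved for any individual distribution. The optimization problem is unchanged and any universal kernel may be used. The only modification is that the regularization parameter is picked from a grid by an eigenvalue criterion computed on the training set. For the Laplace kernel on an interval even this is unnecessary. For the Gaussian kernel we prove that no deterministic sequence in the range of the original theorem can replace it.

Three ingredients are borrowed. The lower bound is the classical change of measure argument (see Bahadur et al., 1980). The uniform Chernoff bound uses the PAC-Bayesian technique with Gaussian perturbations (Langford and Shawe-Taylor, 2003; Catoni, 2007). Our criterion is a one-sided relative of multicalibration (Hébert-Johnson et al., 2018), and the telescoping argument showing that it can be met adapts an idea of Błasiok et al. (2023).

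## 2. Consistency Limits the Error Exponent

Let $X$ be a compact metric space, and let $\mu$ and $Q=h\mu$ be Borel probability measures on $X$. We fix $\rho>0$ and write $s:=1/(1+\rho)$. An algorithm receives independent samples $T\sim Q^n$ and $T'\sim\mu^{n'}$ and returns, in a measurable way, a function $f_n:X\to\mathbb R$. We assume
$$r_n:=n'/n\to r\in(0,\infty].$$
The value $n'=\infty$ is allowed and means that $\mu$ itself is used. The original theorem has $n'=n$. We put $\kappa:=r/(r+\rho)$, with $\kappa:=1$ for $r=\infty$.

For $A=\{f>0\}$ the two performance measures of Steinwart et al. (2005) are the symmetric difference error and the excess classification risk,
$$\mathcal S_P(f)=\mu\big(A\triangle\{h>\rho\}\big),\qquad \mathcal R_P(f)-\mathcal R_P=s\int_{A\triangle\{h>\rho\}}|h-\rho|\,d\mu .$$
Their Theorem 4 states that if $\mu(\{h=\rho\})=0$, then one tends to zero along a sequence of functions exactly when the other does. We write $\mathcal L(f)$ or $\mathcal L(A)$ for either of them. Both are uniformly continuous in $A$ for the distance $\mu(A\triangle A')$.

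An algorithm is *universally consistent* if its excess risk tends to zero in probability for all pairs $Q\ll\mu$. For $r<\infty$ it sees $\mu$ only through $T'$. For $r=\infty$ it may depend on $\mu$ in any way.

A consistent algorithm must fail whenever the data look as if they came from a problem with a different level set. This motivates the following definition, in which KL denotes relative entropy and $\infty\cdot0:=0$.

**Definition 1** *For probability measures $Q',\mu'$ let*
$$\operatorname{cost}(Q',\mu'):=\mathrm{KL}(Q'|Q)+r\,\mathrm{KL}(\mu'|\mu).$$
*The pair is an* alternative *if $\mu'$ has the same null sets as $\mu$ and $Q'=h'\mu'$ with $\mu(\{h'=\rho\})=0$. Let $I(A)$ be the infimum of the cost over all alternatives with $\{h'>\rho\}=A$ almost surely, and let*
$$E_{\mathcal L}(\varepsilon):=\inf\{I(A):\mathcal L(A)>\varepsilon\},\qquad \inf\emptyset:=\infty .$$

**Proposition 2** *For every universally consistent algorithm, all $Q\ll\mu$ and all $\varepsilon>0$ we have*
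$$\liminf_{n\to\infty}\frac1n\log\mathbb P\big(\mathcal L(f_n)>\varepsilon\big)\ge-E_{\mathcal L}(\varepsilon).$$

**Proof** Take an alternative of finite cost whose level set $A$ has $\mathcal L(A)>\varepsilon$, and let $\mathbb P'$ be the law of the data under it. Consistency gives $\mu'(\{f_n>0\}\triangle A)\to0$ in $\mathbb P'$-probability, and the same holds with $\mu$ in place of $\mu'$. Hence $\Omega_n:=\{\mathcal L(f_n)>\varepsilon\}$ satisfies $\mathbb P'(\Omega_n)\to1$. The data processing inequality yields
$$\mathbb P'(\Omega_n)\log\frac1{\mathbb P(\Omega_n)}\le \mathrm{KL}(\mathbb P'|\mathbb P)+\log2=n\operatorname{cost}(Q',\mu')+o(n),\tag{1}$$
and the assertion follows. ■

To prove a matching bound we need a dual description of the cost. For bounded measurable $u$ define
$$Z_1(u):=\int e^u\,dQ,\qquad Z_2(u):=\int e^{-\rho u/r}\,d\mu,\qquad G(u):=-\log Z_1(u)-r\log Z_2(u).$$
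For $r=\infty$ we have $Z_2=1$, and $-r\log Z_2(u)$ is read as $\rho\int u\,d\mu$. The variational inequality
$$\mathrm{KL}(\pi'|\pi)\ge\int\varphi\,d\pi'-\log\int e^\varphi\,d\pi\tag{2}$$
gives
$$\operatorname{cost}(Q',\mu')\ge G(u)+\int u\,d(Q'-\rho\mu').\tag{3}$$
Equality holds for $Q_u:=e^uQ/Z_1(u)$ and $\mu_u:=e^{-\rho u/r}\mu/Z_2(u)$.

The functional $G$ is $(1+\rho)$-Lipschitz for the supremum norm. On $\{\|u\|_\infty\le M\}$ it is also Lipschitz for the norm of $L_1(Q+\mu)$, with a constant depending only on $M$, $\rho$ and a lower bound for $r$. If $G_n$ is defined with $r_n$ in place of $r$, then on this set
$$|G_n(u)-G(u)|\le\rho^2M^2\,|1/r_n-1/r|.\tag{4}$$
Indeed, $\psi(z):=\log\int e^{-z\rho u}d\mu$ satisfies $r\psi(1/r)=\int_0^1\psi'(z/r)\,dz$ and $0\le\psi''\le\rho^2M^2$.

The next lemma shows that ties $h'=\rho$ can be broken at no cost.

**Lemma 3** *Let $\mu$ be atomless, let $\mu'$ have the same null sets, and let $Q'=h'\mu'$. If $\{h'>\rho\}\subset A\subset\{h'\ge\rho\}$, then for each $\delta>0$ there is a set $A'$ with $\mu(A\triangle A')\le\delta$ and $I(A')\le\operatorname{cost}(Q',\mu')$.*

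**Proof** We may assume that the cost is finite and that $N:=\{h'=\rho\}$ has positive measure. Split $N$ into sets $N_+,N_-$ of positive measure with $\mu(N_+\triangle(N\cap A))\le\delta$, and put $\varphi:=1_{N_+}/Q'(N_+)-1_{N_-}/Q'(N_-)$. For small $\eta>0$ the pair $((1+\eta\varphi)Q',\mu')$ is an alternative with level set $A':=\{h'>\rho\}\cup N_+$. Its cost tends to $\operatorname{cost}(Q',\mu')$ as $\eta\to0$. ■

For small $\varepsilon$ the exponent has a simple form, which we prove in Appendix A.

**Proposition 4** *Let $\mu$ be atomless, $\mu(\{h=\rho\})=0$, and $\mu(\{|h-\rho|\le t\})>0$ for all $t>0$. Then as $\varepsilon\to0$,*
$$E_{\mathcal S_P}(\varepsilon)\sim\frac{\kappa}{2\rho}D(\varepsilon),\qquad D(\varepsilon):=\min_{\mu(B)=\varepsilon}\int_B(h-\rho)^2\,d\mu .$$
*In particular, if $\mu(\{|h-\rho|\le t\})\sim Ct^q$ as $t\to0$, then*
$$E_{\mathcal S_P}(\varepsilon)\sim\frac{\kappa\,q}{2\rho(q+2)}\,C^{-2/q}\,\varepsilon^{1+2/q}.$$

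## 3. A Support Vector Machine with the Optimal Exponent

Let $k$ be a universal kernel on $X$, i.e. $k$ is continuous and its reproducing kernel Hilbert space $H$ is dense in $C(X)$. We write $K^2:=\sup_xk(x,x)$. Let $Q_n$ and $\mu_n$ be the empirical measures of $T$ and $T'$, with $\mu_n:=\mu$ if $n'=\infty$, and put
$$\nu_n:=Q_n-\rho\mu_n,\qquad L_n(F):=s\int(1-F)_+\,dQ_n+s\rho\int(1+F)_+\,d\mu_n .$$
The DLD-SVM minimizes $\lambda\|f\|_H^2+L_n(f+b)$ over $f\in H$, with either $b=0$ or $b\in\mathbb R$. Everything below holds for both versions. We denote the decision function $f+b$ of a minimizer by $F_{n,\lambda}$.

Since $L_n(0)=1$, and since an offset with $|b|>1+\|f\|_\infty$ is never optimal, $F_{n,\lambda}$ lies in
$$\mathcal F_\lambda:=\big\{f+b:\ \|f\|_H\le\lambda^{-1/2},\ |b|\le1+K\lambda^{-1/2}\big\}.$$
From now on $\lambda_n\in(0,1]$ is a sequence with $\lambda_n\to0$ and $n\lambda_n\to\infty$.

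A good detector should not declare a region normal if $\nu_n$ is clearly negative on it, nor anomalous if $\nu_n$ is clearly positive. We measure violations of this principle with the ramp $a(z):=\min\{1,(1+z)_+\}$, which equals 1 for $z\ge0$.

**Definition 5** *The* defect *of $F$ is*
$$\Delta_n(F):=\sup_{\|g\|_H\le1}\max\Big\{-\int g^2a(F)\,d\nu_n,\ \int g^2a(-F)\,d\nu_n\Big\}.$$
*Let $\hat\lambda_n\in[\lambda_n,1]$ be allowed to depend on the data. We call $f_n:=F_{n,\hat\lambda_n}$ a* balanced SVM *if $\sup_{T,T'}\Delta_n(f_n)\to0$.*

For finite $n'$ the defect is easy to compute. Each of the two suprema is the positive part of the largest eigenvalue of $\mathbf K^{1/2}\mathbf D\mathbf K^{1/2}$, where $\mathbf K$ is the Gram matrix of the pooled sample and the diagonal matrix $\mathbf D$ holds the weights of $\mp a(\pm F)\nu_n$. The following proposition shows that balanced SVMs always exist.

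**Proposition 6** *Let $\hat\lambda_n$ minimize $\Delta_n(F_{n,\lambda})$ over $\lambda\in\{1,\frac12,\frac14,\dots\}\cap[\lambda_n,1]$. Then $F_{n,\hat\lambda_n}$ is balanced.*

**Proof** Let $0\le\chi\le1$. Since $0\le\chi a(F)\le(1+F)_+$, subtracting $\chi a(F)$ from $F$ lowers $(1+F)_+$ by exactly this amount and raises $(1-F)_+$ by at most this amount. Together with the symmetric statement this gives
$$L_n\big(F\mp\chi a(\pm F)\big)\le L_n(F)\pm s\int\chi a(\pm F)\,d\nu_n .\tag{5}$$

Let $m_n(\lambda)\in[0,1]$ be the minimal value of the SVM objective, and fix $\eta,\lambda>0$. The functions $F\mp K^{-2}g^2a(\pm F)$ with $F\in\mathcal F_\lambda$ and $\|g\|_H\le1$ form a bounded equicontinuous family. By the Arzelà–Ascoli theorem and universality there is an $R$ such that each of them is uniformly within $\eta$ of an element of $H$ of norm at most $R$. Choose a dyadic $\lambda'<\lambda$ with $\lambda'R^2\le\eta$. It depends neither on $n$ nor on the data. Since $L_n$ is 1-Lipschitz for the supremum norm, (5) yields
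$$m_n(\lambda')\le m_n(\lambda)+2\eta-sK^{-2}\Delta_n(F_{n,\lambda}).$$
Start at $\lambda=1$, apply this step $N$ times and add the inequalities. One of the first $N$ values of $\lambda$ then satisfies $sK^{-2}\Delta_n(F_{n,\lambda})\le2\eta+1/N$. For large $n$ all these values belong to the grid. As $\eta$ and $N$ are arbitrary, the assertion follows. ■

We now turn a small defect into a probability bound that loses nothing in the exponent. A *test* is a pair $\chi=(\chi_+,\chi_-)$ of bounded, non-negative, measurable functions, and we write
$$w_\chi(F):=\chi_+a(F)-\chi_-a(-F).$$

**Proposition 7** *For every balanced SVM, every test $\chi$ and every $t>0$,*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P\big(G(w_\chi(f_n))>t\big)\le-t .$$

**Proof** By universality, $\chi_\pm$ can be approximated in $L_1(Q+\mu)$ by uniformly bounded functions $g_\pm^2$ with $g_\pm\in H$. This changes $G(w_\chi(F))$ by an arbitrarily small amount, uniformly in $F$. So we may assume $\chi_\pm=g_\pm^2$. Writing $w=w_\chi$, we then have for all data
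$$\int w(f_n)\,d\nu_n\ge-\big(\|g_+\|_H^2+\|g_-\|_H^2\big)\Delta_n(f_n)\ge-o(1).\tag{6}$$
Put $\Psi(F):=\int w(F)\,d\nu_n+G_n(w(F))$. Independence of the samples gives $\mathbb E\,e^{n\Psi(F)}=1$ for every fixed $F$.

Let $\sigma:=(n\lambda_n)^{-1/3}$ and let $(e_j)$ be an orthonormal basis of $H$. By Dini's theorem $\sum_je_j(x)^2$ converges uniformly to $k(x,x)$. Hence there is a $d=d(n)$ such that truncating the expansion after $d$ terms changes each function in $\mathcal F_{\lambda_n}$ by at most $\sigma$ in the supremum norm. For $\theta\in\mathbb R^{d+1}$ let $F^\theta:=\theta_0+\sum_{j=1}^d\theta_je_j$, and let $\pi_0:=N(0,\sigma^2\mathrm{Id})$. Fix $0<t'<t$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-nt'}$ we have
$$\int e^{n\Psi(F^\theta)}\,\pi_0(d\theta)\le e^{nt'}.\tag{7}$$

For $F\in\mathcal F_{\lambda_n}$ let $\pi_F$ be the translate of $\pi_0$ by the truncated coefficient vector of $F$. This vector has squared length $O(1/\lambda_n)$, so
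$$\mathrm{KL}(\pi_F|\pi_0)=O(\lambda_n^{-1}\sigma^{-2})=O(n\sigma).$$
By (2), inequality (7) therefore implies $\int\Psi(F^\theta)\,\pi_F(d\theta)\le t'+O(\sigma)$ for all $F\in\mathcal F_{\lambda_n}$ simultaneously. Furthermore, for every $x$,
$$\int|F^\theta(x)-F(x)|\,\pi_F(d\theta)\le\sigma+\sigma\sqrt{1+K^2}.$$
The map $\Psi$ is Lipschitz for the norm of $L_1(Q_n+\mu_n+Q+\mu)$, with a constant independent of $n$ and of the data. Thus (7) implies $\sup_{F\in\mathcal F_{\lambda_n}}\Psi(F)\le t'+O(\sigma)$. With (4) and (6) we obtain $G(w(f_n))\le t'+o(1)$, where the error term is deterministic. Letting $t'\to t$ finishes the proof. ■

We call the problem *regular* if $\mu$ is atomless and either $r=\infty$ or $h>0$ $\mu$-almost surely. The next proposition is the central step. Although the measurable sets do not form a compact family, finitely many tests detect every set that is far from those of small cost.

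**Proposition 8** *Let the problem be regular and $t,\delta>0$. Then there are finitely many tests with the following property. If a measurable $F$ satisfies $G(w_\chi(F))\le t$ for all of them, then there is a set $A'$ with*
$$\mu(\{F>0\}\triangle A')\le6\delta\qquad\text{and}\qquad I(A')\le t+\delta .$$

**Proof** Independently of $F$, fix a set $B_0\subset\{h>0\}$ with $0<\mu(B_0)\le\delta$, and fix $C>1$ such that $W:=\{1/C\le h\le C\}$ satisfies $\mu(\{h>0\}\setminus W)\le\delta$. Write $A:=\{F>0\}$.

*Step 1: two preliminary tests.* If $r=\infty$ we include the tests $(M1_{\{h=0\}},0)$ and $(M,0)$, where $M:=t/(\rho\delta)$. For these, $G(w_\chi(F))$ is at least $\rho M\mu(A\cap\{h=0\})$ and $M(\rho\mu(A)-1)$, respectively. Hence
$$\mu(A\cap\{h=0\})\le\delta\qquad\text{and}\qquad\rho\mu(A)\le1+\rho\delta.$$
So there is a set $B_1\subset A$ with $\mu(B_1)\le2\delta$ and $\rho\mu(A\setminus B_1)\le(1-\rho\delta)_+$. If $r<\infty$, then $\{h=0\}$ is a null set and we put $B_1:=\emptyset$. In both cases let $W':=W\setminus(B_0\cup B_1)$.

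*Step 2: a fixed point.* For $\tau>0$ let $v_\tau:=\kappa\log(\tau/h)$ on $W$ and $v_\tau:=0$ elsewhere, and let $v_\tau^\pm$ be its positive and negative parts. Define
$$u_\tau:=v_\tau^+1_{W'\cap A}-v_\tau^-1_{W'\setminus A},\qquad \Phi(\tau):=\frac{\rho Z_1(u_\tau)}{\tau Z_2(u_\tau)} .$$
The function $\Phi$ is continuous. Since $u_\tau$ vanishes on $B_0$, we always have $Z_1\ge Q(B_0)>0$ and $Z_2\ge\mu(B_0)$.

For $\tau\le1/C$ the identity $\kappa\rho/r=1-\kappa$ gives $Z_2\le(C/\tau)^{1-\kappa}$, and hence
$$\Phi(\tau)\ge\rho\,Q(B_0)\,C^{\kappa-1}\tau^{-\kappa}.$$
For $\tau\ge C$ we have $Z_1\le1+C^{1-\kappa}\tau^\kappa\mu(A\setminus B_1)$, and hence
$$\Phi(\tau)\le\frac{\rho}{\mu(B_0)}\Big(\frac1\tau+\Big(\frac C\tau\Big)^{1-\kappa}\Big)\ \text{ if }r<\infty,\qquad \Phi(\tau)\le\frac\rho\tau+(1-\rho\delta)_+\ \text{ if }r=\infty .$$
Consequently there is a compact interval $J\subset(0,\infty)$, independent of $F$, that contains a $\tau$ with $\Phi(\tau)=1$. We fix this $\tau$ and write $u:=u_\tau$, $v:=v_\tau$ and $Z_i:=Z_i(u)$.

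*Step 3: an alternative.* Since $1+\rho/r=1/\kappa$ and $Z_2/Z_1=\rho/\tau$, the density $h_u:=dQ_u/d\mu_u$ equals $\rho(h/\tau)e^{u/\kappa}$. It vanishes on $\{h=0\}$, and on $W$ it is
$$h_u=\rho\,e^{(u-v)/\kappa}.$$
Thus $h_u\ge\rho$ on $W'\cap A$ and $h_u\le\rho$ on $W'\setminus A$. Wherever $u\ne0$ we have $u=v$ and so $h_u=\rho$. The equality case of (3) therefore gives $\operatorname{cost}(Q_u,\mu_u)=G(u)$.

The set $A_1:=\{h_u>\rho\}\cup(A\cap\{h_u=\rho\})$ agrees with $A$ on $W'$ and does not meet $\{h=0\}$. Hence $A\triangle A_1$ is covered by $B_0$, $B_1$, $\{h>0\}\setminus W$ and $A\cap\{h=0\}$, and has measure at most $5\delta$. Lemma 3 now yields a set $A'$ with $\mu(A\triangle A')\le6\delta$ and $I(A')\le G(u)$.

*Step 4: comparison with a test.* Let $w:=v^+a(F)-v^-a(-F)$. From $\log z\le z-1$ we get
$$G(w)-G(u)\ge\int\big(\psi_x(w(x))-\psi_x(u(x))\big)\,\mu(dx),\qquad \psi_x(z):=-\frac{h(x)e^z}{Z_1}-\frac{re^{-\rho z/r}}{Z_2},$$
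where for $r=\infty$ we use $\psi_x(z):=-h(x)e^z/Z_1+\rho z$. For $x\in W$,
$$\psi_x'(z)=\frac{\rho e^{-\rho z/r}}{Z_2}\Big(1-e^{(z-v(x))/\kappa}\Big),$$
so $\psi_x$ increases up to $v(x)$ and decreases afterwards.

Since $a(F)=1$ on $A$ and $a(-F)=1$ outside $A$, we have $w=u$ wherever $u\neq0$. Outside $W$ both functions vanish. At every remaining point, $u(x)=0$ and $w(x)$ lies between $0$ and $v(x)$. The integrand is therefore non-negative, and
$$I(A')\le G(u)\le G(w).$$

Finally, $w$ belongs to the test $(v_\tau^+,v_\tau^-)$, and $\tau\mapsto v_\tau$ is uniformly continuous on $J$ for the supremum norm. We include the tests $(v_{\tau'}^+,v_{\tau'}^-)$ for $\tau'$ in a sufficiently fine finite subset of $J$. Then $G(w)\le t+\delta$. ■

We can now state the main result.

**Theorem 9 (Optimal exponential consistency)** *Let $X$ be a compact metric space, $k$ a universal kernel, $\lambda_n\to0$, $n\lambda_n\to\infty$ and $n'/n\to r\in(0,\infty]$. Let $(f_n)$ be a balanced SVM, with or without offset, for example the one of Proposition 6.*

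*i) For all $Q\ll\mu$ and all $\varepsilon>0$,*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P\big(\mathcal R_P(f_n)>\mathcal R_P+\varepsilon\big)\le-\frac{(1+\rho)^2\varepsilon^2}{2(1+\rho^2/r)} .$$

*ii) If the problem is regular, then for all $t,\delta>0$,*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P\Big(\mu(\{f_n>0\}\triangle A)>\delta\ \text{ for all $A$ with } I(A)\le t\Big)\le-t .$$

*iii) If the problem is regular and $\mathcal L$ is $\mathcal S_P$ or the excess risk, then*
$$\lim_{n\to\infty}\frac1n\log\mathbb P\big(\mathcal L(f_n)>\varepsilon\big)=-E_{\mathcal L}(\varepsilon)$$
*at every $\varepsilon>0$ at which the non-decreasing function $E_{\mathcal L}$ is left-continuous, and hence for all but countably many $\varepsilon$. No universally consistent algorithm has a larger exponent.*

**Proof** i) For $\theta>0$ consider the test $(\theta1_{\{h<\rho\}},\theta1_{\{h>\rho\}})$. Then $w:=w_\chi(f_n)$ satisfies $|w|\le\theta$, and Hoeffding's lemma gives
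$$G(w)\ge\int w\,(\rho-h)\,d\mu-\frac{\theta^2}2\Big(1+\frac{\rho^2}r\Big)\ge\theta(1+\rho)\big(\mathcal R_P(f_n)-\mathcal R_P\big)-\frac{\theta^2}2\Big(1+\frac{\rho^2}r\Big).$$
Choose $\theta:=(1+\rho)\varepsilon/(1+\rho^2/r)$ and apply Proposition 7.

ii) Let $0<\delta'<\min\{t,\delta/6\}$ and apply Proposition 8 with $t-\delta'$ and $\delta'$. On the event in question, one of the finitely many tests has $G(w_\chi(f_n))>t-\delta'$. Proposition 7 and the union bound show that the upper limit is at most $-(t-\delta')$. Now let $\delta'\to0$.

iii) By i) the SVM is universally consistent, so Proposition 2 gives the lower bound as well as the last assertion. For the upper bound we may assume $E_{\mathcal L}(\varepsilon)>0$. Given $0<t<E_{\mathcal L}(\varepsilon)$, choose $\varepsilon'<\varepsilon$ with $t<E_{\mathcal L}(\varepsilon')$. Every $A$ with $I(A)\le t$ then has $\mathcal L(A)\le\varepsilon'$. By uniform continuity of $\mathcal L$ there is a $\delta>0$ for which $\{\mathcal L(f_n)>\varepsilon\}$ is contained in the event of ii). Letting $t\to E_{\mathcal L}(\varepsilon)$ completes the proof. ■

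**Remark 10** *For $r<\infty$ the assumption $h>0$ cannot be dropped from ii), whichever algorithm is used. In Appendix B we show that every universally consistent algorithm violates ii) for some density with zeros. For $r=\infty$ the theorem makes no assumption on the density.*

## 4. Examples

It is natural to ask whether the deterministic choice $\hat\lambda_n=\lambda_n$ of the original theorem already has the optimal exponent. The answer depends on the kernel. We begin with a case in which it does.

**Proposition 11** *Let $X=[0,1]$ and $k(x,x')=e^{-|x-x'|}$. Then $\Delta_n(F_{n,\lambda})\le4(1+\rho)\sqrt\lambda$ for all data. Hence Theorem 9 holds for $f_n=F_{n,\lambda_n}$.*

**Proof** Here $K=1$, and $H$ is the Sobolev space $H^1$ with
$$2\|f\|_H^2=\int_0^1(f'^2+f^2)\,dx+f(0)^2+f(1)^2.$$
Let $F=f+b$ be the solution, $\|g\|_H\le1$ and $w_\pm:=g^2a(\pm F)\in H$. We compare $F$ with $F\mp\theta w_\pm$, use (5) and let $\theta\downarrow0$. This gives
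$$\mp s\int w_\pm\,d\nu_n\le\mp2\lambda\langle f,w_\pm\rangle_H .$$
Since $a$ is non-decreasing and $|g|\le1$, we have $\mp f'w_\pm'\le2|f'g'|$ almost everywhere and $|fw_\pm|\le|fg|$ everywhere. By the Cauchy–Schwarz inequality, $\mp\langle f,w_\pm\rangle_H\le2\|f\|_H\le2\lambda^{-1/2}$. ■

For the Gaussian kernel the situation is different. The next theorem covers every sequence allowed by Steinwart et al. (2005, Thm. 12).

**Theorem 12** *Let $X=[0,1]^{12}$, $k(x,x')=e^{-\|x-x'\|^2}$, $\rho=2$ and $n'=n$. There are a regular problem and constants $\varepsilon>0$ and $c<c'$ such that every deterministic sequence with $\lambda_n\to0$ and $n\lambda_n\to\infty$ satisfies*
$$\mathbb P\big(\mathcal S_P(F_{n,\lambda_n})>\varepsilon\big)\ge e^{-cn-o(n)},$$
*whereas every balanced SVM satisfies $\mathbb P(\mathcal S_P(f_n)>\varepsilon)\le e^{-c'n+o(n)}$. In this problem the excess risk equals $\mathcal S_P/3$.*

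**Proof** *Step 1: the problem.* Let $\gamma_m:=\exp(-(3/2)^m)$. Let $\omega_1,\omega_2,\dots$ be independent digits taking the values $0,\frac34,1$ with probabilities $\frac14,\frac38,\frac38$. Let $Q=\mu$ be the law of the point whose $i$-th coordinate is $\sum_{m\equiv i\ (\mathrm{mod}\ 12)}\gamma_m\omega_m$.

We have $\gamma_{m+12}=\gamma_m^\Gamma$ with $\Gamma:=(3/2)^{12}>129$. So two values of a coordinate whose digits first differ at index $l$ are at least $\gamma_l/8$ apart. In particular the point determines its digits and $\mu$ is atomless. Since $h=1$, we have $\mathcal S_P(F)=\mu(\{F>0\})$, and the excess risk is a third of this.

If $\mu(A)>\varepsilon$, apply (3) with $u=(\log2)1_B$ for a set $B\subset A$ of measure $\varepsilon$. This shows
$$E_{\mathcal S_P}(\varepsilon)\ge-\log\big((1+\varepsilon)(1-3\varepsilon/4)\big).\tag{8}$$
The right-hand side tends to $\log(64/49)$ as $\varepsilon\to3/4$.

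Let $Q^{(m)}$ and $\mu^{(m)}$ be obtained by changing only the law of $\omega_m$, to
$$(q_0,q_1,q_2):=\big(\tfrac17+\eta,\ \tfrac37-5\eta,\ \tfrac37+4\eta\big)\qquad\text{and}\qquad (p_0,p_1,p_2):=\big(\tfrac47,\tfrac3{14},\tfrac3{14}\big),$$
respectively. The cost $c$ of this pair does not depend on $m$. At $\eta=0$ it equals $\log(64/49)$, and its derivative in $\eta$ there is $-\log2$. Fix $\eta\in(0,1/20)$ with $c<\log(64/49)$. Then fix a continuity point $\varepsilon<3/4$ of $E_{\mathcal S_P}$ at which the right-hand side $c'$ of (8) exceeds $c$. Theorem 9 gives the assertion for balanced SVMs.

For large $n$ define $m=m(n)\to\infty$ by
$$\gamma_m^{3.75}=\gamma_{m+1}^{2.5}<\lambda_n\le\gamma_m^{2.5}.$$
By (1) it suffices to show that $\mu(\{F_{n,\lambda_n}>0\})\to3/4$ in probability when the data come from $(Q^{(m)},\mu^{(m)})$.

*Step 2: the SVM is almost affine in $\omega_m$.* Let $x^0,x^1,x^2$ be the points obtained from $x$ by setting $\omega_m$ to $0,\frac34,1$. Then $x^1=\frac14x^0+\frac34x^2$ and $\|x^2-x^0\|=\gamma_m$. The second derivatives of $f\in H$ are bounded by a constant times $\|f\|_H$. Hence, uniformly in $x$ and $F\in\mathcal F_{\lambda_n}$,
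$$F(x^1)-\tfrac14F(x^0)-\tfrac34F(x^2)=O(\lambda_n^{-1/2}\gamma_m^2)=o(1).\tag{9}$$

*Step 3: the function $2\omega_m-1$ is cheap.* Let $y$ be the coordinate containing $\omega_m$, and let $j\le m/12$ be the number of earlier digits in it. Let $\mathcal Z$ be the set of the $3^j$ possible partial sums of these earlier digits, and let $\ell_z$, $z\in\mathcal Z$, be its Lagrange basis polynomials. For each $z$, exactly $2\cdot3^{i-1}$ other points first differ from $z$ at index $m-12i$. Therefore
$$\prod_{z'\ne z}|z-z'|\ge\prod_{i=1}^j(\gamma_{m-12i}/8)^{2\cdot3^{i-1}}\ge8^{-3^j}\gamma_m^{2/(\Gamma-3)}.$$
The polynomial $V(y):=\sum_{z}(y-z)\ell_z(y)^2$ has degree below $2\cdot3^j$, and $V=0$, $V'=1$ on $\mathcal Z$. Note that $4/(\Gamma-3)<0.032$ and $m^23^j=o(\log(1/\gamma_m))$. So for large $m$ the absolute values of the coefficients of $V$ sum to at most $\gamma_m^{-0.04}$, and $|V''|\le\gamma_m^{-0.05}$ on $[0,1]$. Taylor's formula gives $V(y)/\gamma_m=\omega_m+o(1)$ uniformly on the support of $\mu$. There we consequently have
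$$\varphi_n(x):=\Big(\frac{2V(y)}{\gamma_m}-1\Big)\,e^{-\|x\|^2}\sum_{i=0}^m\frac{\|x\|^{2i}}{i!}=2\omega_m-1+o(1).$$
The power series of $k$ shows $\|x^\alpha e^{-\|x\|^2}\|_H\le\sqrt{\alpha!}$ for every multi-index $\alpha$. Only degrees $|\alpha|\le2m+2\cdot3^j$ occur in $\varphi_n$. Hence $\|\varphi_n\|_H\le\gamma_m^{-1.05}$ for large $n$, and $\lambda_n\|\varphi_n\|_H^2\to0$.

*Step 4: the SVM chooses this function.* Under $(Q^{(m)},\mu^{(m)})$ the expectation of $L_n(F)$ is
$$L(F)=\tfrac13\,\mathbb E_x\,\xi\big(F(x^0),F(x^1),F(x^2)\big),\qquad \xi(z):=\sum_{i=0}^2\big(q_i(1-z_i)_++2p_i(1+z_i)_+\big),$$
where $\mathbb E_x$ averages over the other digits. At $z^*:=(-1,\frac12,1)$ the subdifferentials of the three summands are $[-\frac17-\eta,1-\eta]$, $\{5\eta\}$ and $[-4\eta,\frac37]$. By convexity, for all $z\in\mathbb R^3$,
$$\xi(z)-\xi(z^*)\ge5\eta\big(z_1-\tfrac14z_0-\tfrac34z_2\big)+\tfrac\eta4\big(|z_0+1|+|z_2-1|\big).\tag{10}$$
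Symmetrization and contraction give the distribution-free bound
$$\mathbb E\sup_{F\in\mathcal F_{\lambda_n}}|L_n(F)-L(F)|=O\big((n\lambda_n)^{-1/2}\big)$$
(see Bartlett and Mendelson, 2002). Comparing $F:=F_{n,\lambda_n}$ with $\varphi_n$ therefore shows $L(F)\le\frac13\xi(z^*)+o(1)$ in probability. By (9) and (10), the vector $(F(x^0),F(x^1),F(x^2))$ tends to $z^*$ in $L_1$, in probability. Hence $\mu(\{F>0\})\to\frac38+\frac38=\frac34$, as required. ■

## 5. Discussion

Our results strengthen the consistency theorem for the DLD-SVM in three ways.

- Convergence in probability is replaced by an exact exponent. One algorithm attains the best possible exponent for all regular problems and both performance measures at once, and this exponent is the same for all universal kernels.
- Consistent regularization schemes are not equally reliable. With the Gaussian kernel, the rule of Proposition 6 can beat every deterministic sequence with $\lambda_n\to0$ and $n\lambda_n\to\infty$ by a factor exponential in $n$.
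- Artificial sampling has an exact price. In the setting of Proposition 4, using $n'=rn$ artificial samples retains, as $\varepsilon\to0$, the fraction $r/(r+\rho)$ of the exponent available when $\mu$ is used exactly. For the original plan $n'=n$ this fraction is $1/(1+\rho)$.

The defect can also serve as a safeguard for another selection method, such as validation over $[\lambda_n,1]$. One keeps that method's solution when its defect is at most a tolerance $\delta_n\to0$, and uses Proposition 6 otherwise. The resulting SVM is again balanced.

The results are asymptotic, and the $o(n)$ terms depend on the distribution and the kernel. If $\mu$ has atoms, only part i) of Theorem 9 is established. The measure in Theorem 12 is singular, and we do not know whether a deterministic sequence can be optimal for the Gaussian kernel when $\mu$ is uniform on a cube.

## Appendix A. Proof of Proposition 4

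Let $t_\varepsilon:=\inf\{t:\mu(\{|h-\rho|\le t\})\ge\varepsilon\}$, so that $0<t_\varepsilon\to0$. The minimum defining $D(\varepsilon)$ is attained by a set $B_\varepsilon$ between $\{|h-\rho|<t_\varepsilon\}$ and $\{|h-\rho|\le t_\varepsilon\}$, and $D(\varepsilon)=\int_0^\varepsilon t_z^2\,dz$. Thus $D$ is continuous, and the second assertion follows from the first.

For the lower bound let $\mathcal S_P(A)>\varepsilon$ and choose $B\subset A\triangle\{h>\rho\}$ with $\mu(B)=\varepsilon$. Put
$$y:=\operatorname{sign}(\rho-h)\min\{|h-\rho|,t_\varepsilon\}1_B,\qquad u:=\kappa y/\rho .$$
Then $u\ge0$ on $A$ and $u\le0$ outside $A$, so $I(A)\ge G(u)$ by (3). Using $\log z\le z-1$, the inequality $(\rho-h)(e^u-1)\ge y(e^u-1)$ and Taylor's formula, we obtain
$$G(u)\ge\int\Big((y-\rho)(e^u-1)+r\big(1-e^{-\rho u/r}\big)\Big)d\mu=\big(1+O(t_\varepsilon)\big)\frac\kappa{2\rho}\int y^2\,d\mu .$$
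For $r=\infty$ the second summand is read as $\rho u$. Among sets of measure $\varepsilon$, the set $B_\varepsilon$ also minimizes the integral of $\min\{|h-\rho|,t_\varepsilon\}^2$. Hence $\int y^2d\mu\ge D(\varepsilon)$.

For the upper bound define $Q'$ and $\mu'$ by their $\mu$-densities. On $B_\varepsilon$ these are
$$h+\kappa(\rho-h)\qquad\text{and}\qquad1-(1-\kappa)(\rho-h)/\rho.$$
Elsewhere they are $c_1h$ and $c_2$, with normalizing constants $c_1,c_2$. The Cauchy–Schwarz inequality gives $(c_i-1)^2=O(\varepsilon D(\varepsilon))$. Expanding $z\log z-z+1$ at $z=1$, we find
$$\operatorname{cost}(Q',\mu')=(1+o(1))\,\frac{\kappa^2+\kappa(1-\kappa)}{2\rho}\,D(\varepsilon)=(1+o(1))\,\frac{\kappa}{2\rho}\,D(\varepsilon).$$
Here we used $r(1-\kappa)=\kappa\rho$ for $r<\infty$, and $\mu'=\mu$ for $r=\infty$.

On $B_\varepsilon$ we have $dQ'/d\mu'=\rho$. So Lemma 3 applies to a set that disagrees with $\{h>\rho\}$ on all of $B_\varepsilon$, and it gives $E_{\mathcal S_P}(\varepsilon')\le\operatorname{cost}(Q',\mu')$ for every $\varepsilon'<\varepsilon$. The continuity of $D$ completes the proof. ■

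## Appendix B. Proof of Remark 10

Let $r<\infty$ and $\rho=3/4$. Let $\mu$ be Lebesgue measure on $[0,1]$, let $U:=(\frac12,1]$, and fix a universally consistent algorithm. Let $\mu^{(j)}$ have density $2^{-j}$ on $U$ and $2-2^{-j}$ elsewhere. We inductively construct densities
$$h_j=1_{[0,1/2]}+\sum_{i=2}^j2^{-i}\phi_i+2^{1-j}1_U,$$
where $\phi_i$ is the uniform density on a subset of $U$ of measure $2^{-i-1}$.

The problem $(h_j\mu,\mu^{(j)})$ has level set $U$ and no ties. Hence there is an $n_j>n_{j-1}$ such that
$$\Omega_j:=\{\mu(U\setminus\{f_{n_j}>0\})<1/8\}$$
has probability greater than $1/2$ under this problem. As the support of $\phi_{j+1}$ runs through finer and finer periodic subsets of $U$, the density $h_{j+1}$ stays bounded and converges weak-$*$ to $h_j$. The same then holds for its finite tensor powers. So we can choose $\phi_{j+1}$ such that, for all $i\le j$, the event $\Omega_i$ still has probability greater than $1/2$ under $(h_{j+1}\mu,\mu^{(i)})$.

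Let $h$ be the $L_1$-limit of the $h_j$. It vanishes on a subset of $U$ of measure at least $1/4$, and each $\Omega_j$ has probability at least $1/2$ under $(h\mu,\mu^{(j)})$. Since $\mu^{(j)}\le2\mu$, under $(h\mu,\mu)$ we obtain
$$\mathbb P\big(\mu(\{f_n>0\}\cap\{h=0\})>1/8\big)\ge2^{-n'-1},\qquad n=n_1,n_2,\dots$$
Every set with $I(A)<\infty$ is almost surely contained in $\{h>0\}$. Hence the conclusion of Theorem 9 ii) fails for $\delta=1/8$ and $t>r\log2$. ■
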